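\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Finite-Window Lower Bounds for Discrete-Time Nonlinear Filtering with Finitely Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive posterior Cram\'er-Rao formula for finitely correlated noise can be obtained by truncating conditional densities to the last $L$ samples, but its output need not be a lower bound. We determine the price of this truncation. Let $\kappa_\ell$ be the largest mutual information between the past of the noise and its next $\ell$ samples.

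First, under the usual smoothness conditions, $j$ steps of the recursion give a true lower bound after multiplication by $\exp(-2j\kappa_\ell/\ell)$, where $\ell=L-j+1$. This holds at every time for stationary additive noise, and in geometric mean over time in general. For finitely dependent noise with bounded covariance and Fisher information we obtain an explicit factor, which is optimal over the class of all systems and noises.

Second, we find the best lower bound that long windows can support, for every contracting system with additive noise and a Lipschitz sensor, and every invertible moving-average noise model whose innovations have finite variance and entropy. Consider the finitely dependent noises, stationary or not, that agree with the model on all windows of length $L$ and satisfy $\kappa_L\le\delta L$, where $\delta>0$. As $L\to\infty$, their smallest optimal filtering error converges to the error, under the model, of an optimal bank of causal filters of rate $\delta$ whose best member is chosen in hindsight.
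\end{abstract}

\noindent{\bf keywords:} Nonlinear filtering; finitely dependent noise; posterior Cram\'er-Rao bounds; mutual information; rate-distortion theory

\section{Introduction}
Noise with a finite correlation time appears whenever white disturbances pass through a device with finite memory, as happens in target tracking, navigation and sampled sensing. For nonlinear or non-Gaussian systems the optimal filter is usually out of reach. A designer therefore uses lower bounds on its error to decide whether a specification can be met. Such a bound should be computable from a limited part of the model, and it must really be a bound.

The standard tool is the posterior Cram\'er-Rao bound (PCRB) of Van Trees \cite{VT}. For white noise it obeys the recursion of Tichavsk\'y, Muravchik and Nehorai \cite{TMN}, and there are recursions for autoregressive noise as well \cite{WSZ,LDH}. These rest on a Markov property, which finitely correlated noise generally lacks. Wang and Shen \cite{WS} treat auto-correlated and cross-correlated noises together by dropping the distant past from the conditional densities. They describe the resulting recursion as approximate and give no estimate of its error.

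Truncation is better understood for prediction. Sharan, Kakade, Liang and Valiant \cite{SKLV} show that a window of length $L$ predicts the next observed symbol with average Kullback-Leibler error at most $I/L$, where $I$ is the mutual information between past and future. They also show that this order is attained by some hidden Markov models. Park and Tu \cite{PT} extend the upper bound to continuous state spaces. Leon and Kara \cite{LK} bound the loss of finite-memory control when the noise kernel forgets exponentially. These works bound the loss of finite-memory algorithms. They do not identify which lower bounds on the error in a hidden state can be certified from finite windows.

This paper answers that question in two steps. Theorem \ref{thm:valid} turns the recursion of \cite{WS} into a lower bound by a scalar correction, for smooth systems that may be unstable and non-Gaussian. Theorem \ref{thm:sharp} shows that the correction cannot be improved in this generality. Our main result, Theorem \ref{thm:exact}, concerns all possible bounds, whether of Cram\'er-Rao type or not. For each contracting additive system with an invertible moving-average noise model, it identifies the smallest optimal error consistent with long windows and a given amount of past-future information. The answer is a distortion-rate function for banks of filters, the filtering analogue of the competitive predictability of Weissman and Merhav \cite{WM}. The reason is that finitely dependent noise can tell the observer in advance which filter will work best, while leaving the law of every window unchanged.

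Section \ref{sec:pre} fixes the setting, Section \ref{sec:main} states the results, Section \ref{sec:ex} evaluates them on examples, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem Formulation}
The system is
\begin{equation}\label{eq:sys}
x_k=f_k(x_{k-1},w_k),\qquad z_k=g_k(x_k,v_k),\qquad k\ge1,
\end{equation}
with square-integrable states $x_k\in\R^r$ and measurements $z_k\in\R^n$. The initial state is independent of the noise $u_k=(w_k,v_k)$, $k\ge1$. We put $y_k=(x_k,z_k)$, $y_0=x_0$ and $y_{s:t}=(y_s,\dots,y_t)$, omitting negative indices. The error covariance of the optimal filter is
\[
P_k=E\Cov(x_k\mid z_{1:k}).
\]

The noise is \emph{$m$-dependent} if $u_{1:s}$ and $u_{s+m+1:\infty}$ are independent for every $s$, and \emph{finitely dependent} if this holds for some $m$. This covers auto-correlation and cross-correlation at once. It is the joint version of the pairwise condition in \cite{WS}.

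We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, in nats. Define
\[
\kappa_\ell=\sup_{s\ge1}I(u_{1:s};u_{s+1:s+\ell}).
\]

\subsection{Truncated Posterior Cram\'er-Rao Bounds}
Fix an order $L$ and let $q_t=p(y_t\mid y_{t-L:t-1})$. Let $\nabla$ be the gradient in the state variables $x_1,x_2,\dots$. We use the following regularity condition.
\begin{itemize}
\item[(R)] Each $q_t$ is positive and continuously differentiable in these variables, $\int\nabla q_t\,dy_t=0$, and $F_t=E[\nabla\ln q_t\,(\nabla\ln q_t)^T]$ is finite.
\end{itemize}
For $1\le j\le\min\{k,L\}$, let $J_{k,j}$ be the submatrix of $F_{k-j+1}+\dots+F_k$ belonging to $x_{k-j+1:k}$. It is positive definite, as the proof of Theorem \ref{thm:valid} shows. Let $B_{k,j}$ be the lower right $r\times r$ block of $J_{k,j}^{-1}$.

Take $l_1=l_2=l_4=L$ and $l_3=L+1$ in \cite{WS}. When derivatives can be taken twice under the integral, $F_t$ is the sum of the two expected Hessians used there. Their recursion eliminates states by Schur complements. Thus $B_{k,j}$ is the result of $j$ steps of it, started at time $k-j$ with the earlier states regarded as known. Each $F_t$ depends only on the law of the window $y_{t-L:t}$.

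\subsection{Banks of Filters}\label{sec:bank}
Theorem \ref{thm:exact} uses two further assumptions. Put $d=r+n$.
\begin{itemize}
\item[(A1)] The system is $x_k=f(x_{k-1})+w_k$, $z_k=g(x_k)+v_k$. The map $f$ has Lipschitz constant less than one in some norm, and $g$ is Lipschitz.
\item[(A2)] A \emph{nominal noise} $u^\circ_k=\omega_k+\psi(\omega_{k-1},\dots,\omega_{k-m_0})$, $k\in\Z$, is given, with $\psi$ Lipschitz. The $\omega_k\in\R^d$ are i.i.d., with a density, a finite second moment and finite differential entropy $h_0$. Each $\omega_k$ is a measurable function of $u^\circ_k,u^\circ_{k-1},\dots$.
\end{itemize}
Assumption (A2) includes non-Gaussian white noise of finite variance and entropy. By Wold's decomposition, it also includes every stationary finitely correlated Gaussian noise whose spectral density is almost everywhere nonsingular. Let $y^\circ_k=(x_k^\circ,z_k^\circ)$ be the stationary trajectory driven by $u^\circ$.

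A \emph{filter of length $N$} is a sequence $\varphi$ of maps $\varphi_t(z_{1:t})\in\R^r$, $t\le N$. For $\delta\ge0$ define
\begin{equation}\label{eq:D}
D(\delta)=\inf_{N\ge1}\ \inf_{|\mathcal B|\le e^{N\delta}}\ E\min_{\varphi\in\mathcal B}\frac1N\sum_{t=1}^N|x^\circ_t-\varphi_t(z^\circ_{1:t})|^2,
\end{equation}
where $\mathcal B$ ranges over nonempty finite sets, or \emph{banks}, of such filters. Each filter is causal, but the choice among them uses the whole trajectory. In particular, $D(0)$ is the nominal steady-state optimal error.

\section{Main results}\label{sec:main}
For fixed $L$ and $j$, let $\vartheta_k$ be the largest number such that $P_k\succeq\vartheta_kB_{k,j}$. The uncorrected recursion gives a lower bound at time $k$ exactly when $\vartheta_k\ge1$.

\begin{theorem}\label{thm:valid}
Let the system \eqref{eq:sys} satisfy {\rm(R)}, let $1\le j\le L$, and put $\ell=L-j+1$. For every $k\ge j$,
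\begin{equation}\label{eq:gm}
(\vartheta_k\vartheta_{k+1}\cdots\vartheta_{k+\ell-1})^{1/\ell}\ge\exp(-2j\kappa_\ell/\ell).
\end{equation}
Suppose also that the noise is stationary and that $u_k$ is a function of $(x_{k-1},y_k)$, as it is for additive noise. Then, for every $k\ge j$,
\begin{equation}\label{eq:pw}
P_k\succeq\exp(-2j\kappa_\ell/\ell)\,B_{k,j}.
\end{equation}
\end{theorem}
The proof is in Section \ref{pf:valid}.

For finitely dependent noise, $\kappa_\ell$ is controlled by Fisher information. Suppose that each $u_{1:T}$ has finite second moments and a positive $C^1$ density $p_T$. Put
\[
\Phi_{t,T}=E[\nabla_{u_t}\ln p_T\,(\nabla_{u_t}\ln p_T)^T],\qquad
\Gamma=\sup_{1\le t\le T<\infty}\det\big(\Cov(u_t)\,\Phi_{t,T}\big).
\]

\begin{corollary}\label{cor:fisher}
If such a noise is $m$-dependent and $\Gamma<\infty$, then $\kappa_\ell\le\frac m2\ln\Gamma$ for every $\ell$. Hence Theorem \ref{thm:valid} holds with the factor
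\[
\Gamma^{-jm/(L-j+1)}.
\]
\end{corollary}
The proof is in Section \ref{pf:fisher}.

The order that guarantees a relative loss of at most $\eps$ is therefore about $jm\ln\Gamma/\eps$, which may far exceed the correlation time $m$. The next theorem shows that the factor is optimal, including the constant in its exponent.

\begin{theorem}\label{thm:sharp}
Let $j\ge1$ and $\delta,\eps>0$. There are a scalar linear system of period $j$ and an integer $m$ with the following property. For arbitrarily large $L$, there is an $m$-dependent noise satisfying the hypotheses of Corollary \ref{cor:fisher} such that:
\begin{enumerate}
\item every $L+j$ consecutive noise samples are i.i.d.\ standard Gaussian, {\rm(R)} holds, and $B_{k,j}$ is the Kalman error variance for white noise;
\item $\Gamma^{-jm/(L-j+1)}\ge e^{-2j\delta}$;
\item $\limsup_{K\to\infty}K^{-1}\sum_{k=j}^K\vartheta_k\le e^{-2j\delta}+\eps$.
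\end{enumerate}
For $j=1$ the system is $x_k=w_k$, $z_k=x_k+v_k$.
\end{theorem}
The proof is in Section \ref{pf:sharp}.

We now ask for the best bound for a given system. Call a noise an \emph{$L$-match} if every $L$ consecutive samples have the law of $u^\circ_{1:L}$. Define
\begin{gather*}
\cE(u)=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\tr P_k,\\
\cE_L(\delta)=\inf\{\cE(u):u\text{ is a finitely dependent $L$-match with }\kappa_L\le\delta L\}.
\end{gather*}
For a given system, $\cE_L(\delta)$ is the largest lower bound on the long-run error that follows from finite dependence, the window laws and the inequality $\kappa_L\le\delta L$.

\begin{theorem}\label{thm:exact}
Assume {\rm(A1)} and {\rm(A2)}. For every $\delta>0$,
\[
\lim_{L\to\infty}\cE_L(\delta)=D(\delta).
\]
The limit is the same if finite dependence is dropped from the definition of $\cE_L(\delta)$. It is also the same if the dependence range must be at most $cL$, for any fixed $c>0$.
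\end{theorem}
The two inequalities are proved in Sections \ref{pf:lower} and \ref{pf:upper}.

\begin{remark}
By Lemma \ref{lem:D}, $D(\delta)<D(0)$ for every $\delta>0$, and $D(\delta)\to0$ as $\delta\to\infty$. Every system covered by Theorem \ref{thm:exact} thus suffers a loss when $\kappa_L$ is allowed to be comparable to $L$. Once $\kappa_L/L$ is bounded, knowing that the correlation time is any fixed small fraction of the window does not improve the limiting bound.
\end{remark}

For linear Gaussian models the first-order loss is explicit.

\begin{corollary}\label{cor:lin}
In Theorem \ref{thm:exact}, let $f,g,\psi$ be linear and $\omega_k$ Gaussian. Let $\lambda$ be the supremum over frequencies of the largest eigenvalue of the spectral density of the Kalman error $\xi_t=x_t^\circ-E[x_t^\circ\mid z^\circ_{-\infty:t}]$. The density is normalized to have average $\Cov(\xi_t)$. Then
\[
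D(0)-2\lambda\delta\ \le\ \lim_{L\to\infty}\cE_L(\delta)\ \le\ D(0)-2\lambda\delta+o(\delta),
\]
where the left inequality holds for all $\delta>0$ and the right one as $\delta\downarrow0$.
\end{corollary}
The proof is in Section \ref{pf:lin}.

\section{Numerical Examples}\label{sec:ex}
\subsection{Example 1}
We apply \eqref{eq:pw} to the two tracking noises of \cite{WS}, with a Gaussian initial state.

After an invertible linear change of coordinates, the first noise consists of four independent Gaussian sequences $\omega_k+0.2\,\omega_{k-1}$. Each contributes $\frac12\ln\sum_{i=0}^{\ell}0.04^i$ to $\kappa_\ell$. Hence $\kappa_\ell\le-2\ln0.96$, and
\[
P_k\succeq0.96^{\,4j/\ell}B_{k,j}.
\]
For instance, $j=10$ and $L=49$ give $P_k\succeq0.96\,B_{k,10}$ for all $k\ge10$.

In the second model the measurement noise is white and independent of the process noise. The process noise reduces to four independent Gaussian sequences $\omega_k+\omega_{k-1}+\omega_{k-2}$, whose spectrum vanishes at two frequencies. Write $\ell$ samples of one sequence as
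\[
A\big(\omega_{1:\ell}+b\,\omega_0+b'\omega_{-1}\big),
\]
where $A$ is unit lower triangular. The vectors $b$ and $b'$ repeat the patterns $(1,0,-1)$ and $(1,-1,0)$. The information carried by the past is at most
\[
\tfrac12\ln\det(\mathrm{Id}+bb^T+b'b'^T)\le\ln(1+\ell).
\]
For any $C^1$ sensor function with bounded derivative, we obtain
\[
P_k\succeq(1+\ell)^{-8j/\ell}B_{k,j}.
\]
For fixed $j$ the factor tends to one as $L\to\infty$, despite the spectral zeros and the nondecaying target dynamics.

\subsection{Example 2}
Let $x_k=0.9x_{k-1}+w_k$ and $z_k=x_k+v_k$, with standard white Gaussian nominal noise. The Riccati equation gives $D(0)\approx0.5974$. The Kalman error is a first-order autoregression with coefficient $\alpha=0.9(1-D(0))\approx0.3623$, so
\[
\lambda=D(0)\frac{1+\alpha}{1-\alpha}\approx1.276.
\]
By Corollary \ref{cor:lin}, the best bound available from long windows is, to first order, $0.5974\,(1-4.27\,\delta)$. To certify $99\%$ of the nominal error, the window length must be roughly $430$ times the known upper bound on $\kappa_L$, whatever method is used.

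\section{Conclusions}\label{sec:con}
The price of describing finitely correlated noise through finite windows is governed by its past-future information per window sample. Under (R), a scalar factor makes the truncated recursion a valid bound, in geometric mean in general and at every time for stationary additive noise. The factor is optimal over the class of all systems and noises. Under (A1) and (A2), the best possible bound for an individual system converges to the distortion-rate function \eqref{eq:D}.

The extremal noises constructed here are periodic in law, and we have not shown that stationary noises reach the same limits. We also leave open Theorem \ref{thm:exact} without contraction, and the efficient computation of $D$ for nonlinear systems.

\section{Appendix}
The first lemma is a form of Efroimovich's entropic Van Trees inequality \cite{Ef}; see also \cite{ALPC}.

\begin{lemma}\label{lem:ef}
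Let $X$ be square integrable, with a positive $C^1$ conditional density $p(\cdot\mid W)$. Suppose that $J=E[\nabla\ln p\,(\nabla\ln p)^T]$ is finite. Then $J\succ0$ and, for every $c\ne0$,
\[
h(X\mid W)\ge\tfrac12\ln\det(2\pi eJ^{-1}),\qquad
h(c^TX\mid W)\ge\tfrac12\ln(2\pi e\,c^TJ^{-1}c).
\]
\end{lemma}
\begin{proof}
A probability density cannot be constant along a direction, so $J\succ0$. Without conditioning, the first inequality is the determinant form of Stam's inequality \cite{Stam}. Apply it to each conditional density and use the concavity of $\ln\det$.

For the second, put $a=J^{-1}c/(c^TJ^{-1}c)$, $\theta=c^TX$ and $X'=X-\theta a$. Given $(X',W)$, the density of $\theta$ has mean Fisher information $a^TJa=1/(c^TJ^{-1}c)$. Apply the first inequality to it, and use $h(\theta\mid W)\ge h(\theta\mid X',W)$.
\end{proof}

The second lemma arranges additive secret sharing \cite{KGH} along the time axis. Parity constraints are also used to hide information from short windows in \cite{SKLV}.

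\begin{lemma}\label{lem:share}
Let $G$ be a finite abelian group and $\sigma\ge3$ an integer. Let $(U,\mu,V)$ be a random triple in which $U$ is a random vector, $\mu\in G$, and $V=(V^1,\dots,V^\sigma)$ is uniform on $G^\sigma$ and independent of $\mu$. There is a stationary $1$-dependent sequence $(U_b,\mu_b,V_b)_{b\in\Z}$ in which any $\sigma-1$ consecutive terms are independent copies of $(U,\mu,V)$, and
\begin{equation}\label{eq:share}
\mu_b=\sum_{i=1}^\sigma V^i_{b-i},\qquad
I\big(U_b;(U_{b'})_{b'\ne b}\big)\le(\sigma+1)\ln|G|.
\end{equation}
\end{lemma}
\begin{proof}
Generate the packets $(V^\sigma_{b-\sigma},\dots,V^1_{b-1},\mu_b)$ independently for different $b$. In each packet, draw $\mu_b$ with the law of $\mu$, and draw the $V$-entries uniformly subject to having sum $\mu_b$. If one $V$-entry is deleted, the remaining entries of the packet are independent and its remaining $V$-entries are uniform.

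A window of $\sigma-1$ times misses a $V$-entry of every packet. So the pairs $(\mu_b,V_b)$ in it are independent copies of $(\mu,V)$. Next delete one time. Every packet with entries on both sides of it loses a $V$-entry, so the two sides are independent.

Finally, draw the $U_b$ conditionally independently, using the conditional law of $U$ given $(\mu,V)=(\mu_b,V_b)$. This preserves both properties, and the mutual information in \eqref{eq:share} is at most $H(\mu_b,V_b)$.
\end{proof}

\begin{lemma}\label{lem:D}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item $h(u^\circ_{1:N})\ge Nh_0$. Both $h(u^\circ_{1:N})$ and $h(y^\circ_{1:N})$ are finite and equal to $Nh_0+o(N)$.
\item The second moments of $y_k$ are bounded uniformly over $k$ and over all $L$-matches. For fixed $N$, the law of $y_{s+1:s+N}$ tends to that of $y^\circ_{1:N}$ in quadratic Wasserstein distance as $L\to\infty$, uniformly over $L$-matches and $s\ge L$.
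\item $D$ is nonincreasing, continuous on $(0,\infty)$, and tends to zero at infinity. Also $D(\delta)<D(0)$ for $\delta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By invertibility, $h(u^\circ_0\mid u^\circ_{-N:-1})$ decreases to $h(u^\circ_0\mid\omega_{-\infty:-1})=h_0$. The chain rule gives the claims for $u^\circ$. Given the preceding state, the map from noises to trajectory is a composition of shears and preserves volume. Hence
\[
Nh_0\le h(y^\circ_{1:N})\le h(y_1^\circ)+h(u^\circ_{2:N}).
\]

2. The moment bound follows from contraction and Minkowski's inequality. Restart the system from the zero state at time $s+N-L$. This changes $y_{s+1:s+N}$ by $O(\rho^{L-N})$ in $L^2$, for some $\rho<1$. The restarted trajectory uses only $L$ noise samples, so its law is the same as under the nominal noise.

3. Concatenating banks gives
\[
D(t\delta_1+(1-t)\delta_2)\le tD(\delta_1)+(1-t)D(\delta_2)
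\]
for rational $t\in[0,1]$. With monotonicity, this gives continuity on $(0,\infty)$. Banks of constant filters of length one show that $D$ tends to zero. Moreover,
\[
h(x_0^\circ\mid z^\circ_{-\infty:0})\ge h(x_0^\circ\mid z_0^\circ,\omega_{-\infty:-1})\ge h_0-h(z_0^\circ)>-\infty,
\]
so $D(0)>0$. Taking $\delta_1=\delta/t$, $\delta_2=0$ and $t$ small gives $D(\delta)<D(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}\label{pf:valid}
We may assume $\kappa_\ell<\infty$. Put
\[
\Delta_t=I(y_t;y_{0:t-\ell-1}\mid y_{t-\ell:t-1}),
\]
which is zero for $t\le\ell$.

\emph{Step 1: the discarded information.} This step adapts the averaging argument of \cite{SKLV}. By the chain rule, $I(y_t;y_{0:s-1}\mid y_{s:t-1})$ is nondecreasing in $s$. Therefore, for $s\ge0$,
\begin{equation}\label{eq:budget}
\sum_{t=s+1}^{s+\ell}\Delta_t
\le I(y_{s+1:s+\ell};y_{0:s-1}\mid y_s)
\le I(u_{s+1:s+\ell};y_{0:s})\le\kappa_\ell.
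\end{equation}
Here we used that $y_{s+1:s+\ell}$ is a function of $(y_s,u_{s+1:s+\ell})$, that $y_{0:s}$ is a function of $(x_0,u_{1:s})$, and that $x_0$ is independent of the noise.

Under the additional hypotheses of \eqref{eq:pw}, extend the noise to a two-sided stationary sequence. The numbers $b_i=I(u_i;u_{-\infty:0}\mid u_{1:i-1})$ are nonincreasing, and $b_1+\dots+b_\ell=\kappa_\ell$. For $t>\ell$, the window $y_{t-\ell:t-1}$ determines $u_{t-\ell+1:t-1}$. Hence
\begin{equation}\label{eq:each}
\Delta_t\le I(u_t;y_{0:t-1}\mid u_{t-\ell+1:t-1})\le b_\ell\le\kappa_\ell/\ell.
\end{equation}

\emph{Step 2: an auxiliary law.} Fix $k$ and put $s=k-j$. Let $Q$ be the law under which $y_{0:s}$ has its true distribution and $y_{s+1},\dots,y_k$ are generated by $q_{s+1},\dots,q_k$. By induction on $t$, each window $y_{t-L:t}$ with $t\le k$ has its true law under $Q$.

Put $Z=z_{s+1:k}$. Under $Q$, the density of $x_{s+1:k}$ given $(y_{0:s},Z)$ is proportional to $\prod_{t=s+1}^kq_t$. Its score is $\sum_t\nabla\ln q_t$, restricted to these states. By (R) the summands are $Q$-martingale differences, and each has its true law. The mean Fisher matrix is therefore $J_{k,j}$.

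Let $\theta=c^Tx_k$ with $c\ne0$, and $W=y_{k-L:s}$. The triple $(\theta,W,Z)$ is a function of one window. Lemma \ref{lem:ef} gives
\begin{equation}\label{eq:window}
h(\theta\mid W,Z)=h_Q(\theta\mid W,Z)\ge h_Q(\theta\mid y_{0:s},Z)\ge\tfrac12\ln(2\pi e\,c^TB_{k,j}c).
\end{equation}

\emph{Step 3: restoring the past.} Put $W'=y_{0:k-L-1}$. For $t>s$ we have $k-L\le t-\ell$, so
\[
I(\theta;W'\mid W,Z)\le I(y_{s+1:k};W'\mid W)
=\sum_{t=s+1}^kI(y_t;W'\mid y_{k-L:t-1})\le\sum_{t=s+1}^k\Delta_t.
\]
The Gaussian law maximizes entropy for a given variance, and $(W',W,Z)$ determines $z_{1:k}$. Thus
\[
\tfrac12\ln(2\pi e\,c^TP_kc)\ge h(\theta\mid W',W,Z)\ge h(\theta\mid W,Z)-\sum_{t=s+1}^k\Delta_t.
\]
Together with \eqref{eq:window}, this gives $\ln\vartheta_k\ge-2\sum_{t=k-j+1}^k\Delta_t$. Summing over $\ell$ consecutive values of $k$ and applying \eqref{eq:budget} $j$ times proves \eqref{eq:gm}. Using \eqref{eq:each} proves \eqref{eq:pw}.\qed

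\subsection{Proof of Corollary \ref{cor:fisher}}\label{pf:fisher}
Since $\kappa_\ell$ is nondecreasing, let $\ell>m$, and put $T=s+\ell$. The blocks $u_{1:s}$ and $u_{s+m+1:T}$ are independent. By the chain rule,
\[
I(u_{1:s};u_{s+1:T})=I(u_{1:s};u_{s+1:s+m}\mid u_{s+m+1:T})
\le\sum_{t=s+1}^{s+m}I(u_t;u_{1:t-1},u_{t+1:T}).
\]
By the Gaussian entropy bound and Lemma \ref{lem:ef}, each summand is at most
\[
\tfrac12\ln\det(2\pi e\Cov(u_t))-\tfrac12\ln\det(2\pi e\,\Phi_{t,T}^{-1})\le\tfrac12\ln\Gamma.
\]
This proves the corollary.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}
Call $k$ a \emph{refresh time} if $j$ divides $k-1$. The system, and orthogonal coordinates $(\alpha_k,\beta_k)$ for its noise, are as follows.
\begin{itemize}
\item At refresh times, $x_k=w_k$ and $z_k=x_k+v_k$. Put $\alpha_k=(w_k+v_k)/\sqrt2$ and $\beta_k=(w_k-v_k)/\sqrt2$.
\item At other times, $x_k=x_{k-1}+\eta w_k$ and $z_k=v_k$. Put $\alpha_k=v_k$ and $\beta_k=w_k$.
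\end{itemize}
In both cases $z_k$ reveals $\alpha_k$. Choose $\eta\in(0,1)$ so that
\begin{equation}\label{eq:eta}
\Big(\sqrt{e^{-2j\delta}+\eps/2}+\sqrt2\,(j+1)\eta\Big)^2<e^{-2j\delta}+\eps.
\end{equation}

An i.i.d.\ standard Gaussian source has distortion-rate function $e^{-2R}$ \cite{Berger}. Hence there are a multiple $N$ of $j$, an integer $a\ge1$ with $a\ln2<N\delta$, and a $2^a$-point quantizer of $N/j$ such variables with mean-square error per variable below $e^{-2j\delta}+\eps/2$. Choose an integer $p$ with $(1+1/p)a\ln2<N\delta$. Put $T=pN$ and $m=T+N$.

\emph{The noise.} Let $\sigma$ be a large multiple of $N$, let $G=\Z_2^a$, and put $\Lambda=2^{a\sigma/N}$. Let $U$ consist of $N$ independent standard Gaussian pairs $(\bar\alpha_t,\bar\beta_t)$. Let $\mu\in G$ be the quantizer index of the $\bar\beta_t$ at refresh times. With $\Psi$ the standard normal distribution function, let $V$ consist of the first $a\sigma/N$ binary digits of each $\Psi(\bar\alpha_t)$. Then $V$ is uniform on $G^\sigma$ and independent of $\mu$.

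Take $p$ independent copies of the sequence in Lemma \ref{lem:share}, and interleave their blocks $U_b$ cyclically. Any $(\sigma-2)T$ consecutive samples meet at most $\sigma-1$ consecutive blocks of each copy, so they are i.i.d.\ standard Gaussian. Any $m$ consecutive samples contain a whole block of each copy, so the sequence is $m$-dependent.

Put $\tau=1/(\Lambda\sigma^3)$. With independent standard white Gaussian sequences $\alpha',\beta'$, define the noise by
\[
\alpha_k=\sqrt{1-\tau^2}\,\bar\alpha_k+\tau\alpha'_k,\qquad
\beta_k=\sqrt{1-\eta^2}\,\bar\beta_k+\eta\beta'_k.
\]
This preserves the window laws and $m$-dependence, and makes all finite-dimensional densities smooth and positive.

\emph{Assertion 1.} Put $L=(\sigma-2)T-j$. Apart from the independent $x_0$, the window $y_{t-L:t}$ depends on at most $L+j$ consecutive noise samples. So $q_t$ is the kernel of the white Gaussian model, and (R) holds. In that model the PCRB is exact, and the last $j$ steps contain a refresh time. Hence $B_{k,j}$ is the Kalman variance, which is at least $1/2$.

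\emph{Assertion 2.} The score in $(\alpha_t,\beta_t)$ is a conditional expectation of $-(\alpha_t'/\tau,\beta_t'/\eta)$. Thus $\Phi_{t,T'}\preceq\operatorname{diag}(\tau^{-2},\eta^{-2})$ in these coordinates, for every horizon $T'$, and $\Gamma\le(\tau\eta)^{-2}$. As $\sigma\to\infty$,
\[
\frac{m\ln\Gamma}{2(L-j+1)}\le\frac{m(\ln\Lambda+3\ln\sigma-\ln\eta)}{(\sigma-2)T-2j+1}
\longrightarrow\Big(1+\frac1p\Big)\frac{a\ln2}{N}<\delta.
\]

\emph{Assertion 3.} The function $\Psi$ is $1$-Lipschitz, $\Psi(\bar\alpha_k)$ is uniform, and $E|\alpha_k-\bar\alpha_k|^2\le2\tau^2$. For any $\gamma>0$, the relevant digits of $\Psi(\alpha_k)$ and $\Psi(\bar\alpha_k)$ therefore differ with probability at most $2\Lambda\gamma+2\tau^2/\gamma^2$. For $\gamma=1/(\Lambda\sigma^2)$ this is $4/\sigma^2$.

By \eqref{eq:share}, after an initial period the observer can compute the index $\mu_b$ of each block before that block begins, with error probability at most $4N/\sigma$. Let $\hat\beta_t$ be the entries of the decoded quantizer point. Estimate $x_k$ by $(\alpha_t+\hat\beta_t)/\sqrt2$, where $t$ is the latest refresh time.

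The quantizer is fixed and finite, so decoding errors contribute $o(1)$ to the mean-square error as $\sigma\to\infty$. Also $\|\beta_t-\bar\beta_t\|_2\le\sqrt2\,\eta$ and $\|x_k-x_t\|_2\le j\eta$. Since $\vartheta_k\le2P_k$, the long-run average of $\vartheta_k$ is at most the left side of \eqref{eq:eta} plus $o(1)$.\qed

\subsection{Proof of Theorem \ref{thm:exact}: the lower bound}\label{pf:lower}
Consider $L$-matches with $\kappa_L\le\delta L$, not necessarily finitely dependent, along a sequence $L\to\infty$ on which $\cE(u)$ converges to a number $E_*$. It is finite by Lemma \ref{lem:D}. We show that $D(\delta)\le E_*$ by converting their optimal filters into a bank for the nominal system.

Fix $N$ and $\eps>0$. For a random block $X=(X_1,\dots,X_N)$ write $\|X\|^2=N^{-1}E\sum_t|X_t|^2$.

\emph{Step 1: a typical block has large conditional entropy.} Choose $K\ge L^2$ with $K^{-1}\sum_{k\le K}\tr P_k\le\cE(u)+1/L$. Let $S$ be uniform on $\{L,\dots,K-N\}$ and independent of the system. Put
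\[
M=(S,x_0,u_{1:S}),\qquad Y=(X,Z)=y_{S+1:S+N}.
\]
By Lemma \ref{lem:D}, the law of $Y$ converges in quadratic Wasserstein distance to that of $Y^\circ=(X^\circ,Z^\circ)=y^\circ_{1:N}$.

Let $h_1=h(u_1^\circ)$ and $\gamma_t=I(u_t;u_{1:t-1})\ge0$. For every $s\ge0$,
\[
\sum_{t=s+1}^{s+L}\gamma_t=Lh_1-h(u^\circ_{1:L})+I(u_{1:s};u_{s+1:s+L})\le L(h_1-h_0+\delta).
\]
Since $K/L\to\infty$, it follows that $E\sum_{t=1}^N\gamma_{S+t}\le N(h_1-h_0+\delta)+o(1)$. Given $M$, the map from $u_{S+1:S+N}$ to $Y$ preserves volume. Therefore
\begin{equation}\label{eq:hYM}
h(Y\mid M)=Nh_1-E\sum_{t=1}^N\gamma_{S+t}\ge N(h_0-\delta)-o(1).
\end{equation}

\emph{Step 2: passing to the nominal law.} Let $\hat X_t=E[X_t\mid S,z_{1:S+t}]$. It is a function of $(M,Z_{1:t})$, and $\limsup\|X-\hat X\|^2\le E_*$. For the projection $\Pi$ onto a Euclidean ball,
\begin{equation}\label{eq:proj}
|x-\Pi\hat x|\le|x-\hat x|+|x-\Pi x|.
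\end{equation}
Project $\hat X_t$ onto a large ball and round it to a fine finite net, both independent of $L$. This gives finite-valued functions $a_t$ of $(M,Z_{1:t})$ with $\limsup\|X-a\|\le\sqrt{E_*}+\eps$.

Let $[\,\cdot\,]$ denote coordinatewise rounding down to a multiple of $\eta$. We use R\'enyi's theorem \cite{Renyi}: for a vector $W\in\R^p$ with a density, a finite second moment and finite entropy, $H([W])+p\ln\eta\to h(W)$ as $\eta=1/i\to0$. Fix $\eta\le\eps/\sqrt r$ such that
\begin{equation}\label{eq:renyi}
H([Y^\circ])+Nd\ln\eta\le h(Y^\circ)+1.
\end{equation}
Define
\[
R_L=\sum_{t=1}^NH(a_t\mid a_{1:t-1},[Z]_{1:t})-H(a\mid[Y]).
\]
Expanding $H([Y],a)$ in the order $[Z]_1,a_1,\dots,[Z]_N,a_N,[X]$ gives
\[
R_L=H([Y])-\sum_{t=1}^NH([Z]_t\mid a_{1:t-1},[Z]_{1:t-1})-H([X]\mid a,[Z]).
\]
The conditioning variables in the $t$-th summand are functions of $(M,Z_{1:t-1})$. Those in the last term are functions of $(M,Z)$. Also $H([W]\mid\cdot)\ge h(W\mid\cdot)-p\ln\eta$ for $W\in\R^p$. Hence
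\begin{equation}\label{eq:RL}
R_L\le H([Y])+Nd\ln\eta-h(Y\mid M).
\end{equation}

The pairs $([Y],a)$ are tight on a countable set, so their laws converge in total variation along a subsequence. Call the limit $p$. Since $Y^\circ$ has a density, the first marginal of $p$ is the law of $[Y^\circ]$.

The quantity $R_L$ involves only conditional entropies of variables in a fixed finite set. So it converges to the same expression $R$ evaluated under $p$. Entropy is continuous on lattice laws with uniformly bounded second moments, so $H([Y])\to H([Y^\circ])$. From \eqref{eq:hYM}, \eqref{eq:renyi} and \eqref{eq:RL},
\begin{equation}\label{eq:R}
R\le N\delta+c_N+1,\qquad c_N=h(Y^\circ)-Nh_0=o(N).
\end{equation}
Draw $a$ from $p(\cdot\mid[Y^\circ])$. By Fatou's lemma and the choice of $\eta$,
\[
\|X^\circ-a\|\le\sqrt{E_*}+3\eps.
\]

\emph{Step 3: a random bank.} We use random code trees, as in source coding with feed-forward \cite{VP,NP}. The function
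\[
\iota(y,a)=\ln\frac{p(a\mid[y])}{\prod_tp(a_t\mid a_{1:t-1},[z]_{1:t})}
\]
is integrable with mean $R$. The denominator is a probability law in $a$, so $R\ge0$.

Cut the nominal trajectory into blocks of length $N$, and attach an $a$ to each block independently through $p(\cdot\mid[y])$. The resulting sequence is a factor of an i.i.d.\ sequence and is ergodic. For a trajectory $\mathbf y$ of $b$ blocks, call an output $\mathbf a$ \emph{good} if the sum of $\iota$ over the blocks is at most $b(R+1)$ and its average squared error is at most $(\sqrt{E_*}+4\eps)^2$. By the ergodic theorem, with probability tending to one as $b\to\infty$, the good outputs have conditional probability at least $1/2$ given $\mathbf y$.

Generate a random filter as follows. For each block, each $t$ and each history $[z]_{1:t}$ in that block, draw an output from $p(\cdot\mid a_{1:t-1},[z]_{1:t})$. Here $a_{1:t-1}$ are the outputs already drawn along that history, and the kernels are arbitrary on null histories. This filter is causal. On $\mathbf y$, it produces an output $\mathbf a$ in the support of $p(\cdot\mid\mathbf y)$ with probability $p(\mathbf a\mid\mathbf y)e^{-\sum\iota}$. On the trajectories described above, its output is thus good with probability at least $\frac12e^{-b(R+1)}$.

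Take $\lceil e^{b(R+2)}\rceil$ independent such filters, together with the zero filter. The probability that no output is good tends to zero. On that event use the zero filter. Its loss $(bN)^{-1}\sum_t|x_t^\circ|^2$ is uniformly integrable in $b$, so this event contributes $o(1)$. For large $b$ the bank has at most $e^{b(R+3)}$ members, and some realization of it does at least as well as the average. By \eqref{eq:R},
\[
D\Big(\delta+\frac{c_N+4}{N}\Big)\le(\sqrt{E_*}+4\eps)^2.
\]
Let $N\to\infty$, using the continuity of $D$, and then let $\eps\to0$.\qed

\subsection{Proof of Theorem \ref{thm:exact}: the upper bound}\label{pf:upper}
Fix $c,\eps>0$. For all large $L$ we construct an $L$-match with dependence range at most $cL$, with $\kappa_L\le\delta L$, and with $\cE(u)\le(\sqrt{D(\delta)}+4\eps)^2$.

\emph{Step 1: the bank.} By continuity of $D$, there are $\delta'<\delta$, a length $N$ and filters $\varphi^i$, $i\in\Z_A$, with $A\le e^{N\delta'}$ and
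\begin{equation}\label{eq:bank}
\big\|\min_i\cL_i(y^\circ_{1:N})\big\|_2<\sqrt{D(\delta)}+\eps,\qquad
\cL_i(y)=\Big(\frac1N\sum_{t=1}^N|x_t-\varphi^i_t(z_{1:t})|^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:proj} we may take the filters bounded. Bounded Lipschitz functions are dense in $L^2$, so we may also take them Lipschitz. Then each $\cL_i$ is Lipschitz. Below, $C$ and $\rho<1$ depend only on the system, its initial law, the nominal noise and this bank.

Fix an integer $\sigma\ge3$ with
\begin{equation}\label{eq:sigma}
\frac{\sigma+1}{\sigma-2}\,\delta'<\delta,\qquad\frac2{\sigma-2}<c.
\end{equation}
A small mesh $\eta$ and a large scale $\Lambda$ will be chosen independently of $L$. Let $T$ be the least multiple of $N$ with $(\sigma-2)T\ge L+m_0$. A \emph{frame} consists of $T$ times, divided into blocks $p=1,\dots,T/N$ of length $N$.

\emph{Step 2: messages and exactly uniform digits.} Let $U=\omega_{1:T}$ be i.i.d.\ as in (A2). Let $\tilde y_{1:T}$ be the trajectory computed from $U$ with the initial state and all earlier innovations set to zero. Let $y'_{1:T}$ be computed in the same way from the innovations $[\omega_t]$ rounded to mesh $\eta$. By (A1) and (A2), $|\tilde y_t-y'_t|\le C\eta$.

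Write $\tilde Y_p$ and $Y'_p$ for the $p$-th blocks, and let $\mu_p\in\Z_A$ minimize $\cL_i(Y'_p)$. The message $\mu=(\mu_p)_p$ is a function of the rounded innovations alone.

Let $\zeta_p$ be the last coordinate of $\tilde z_{pN}$. We define $V_p\in\Z_{A^\sigma}$ successively, each as a function of $\omega_{1:pN}$ and independent auxiliary randomness. Put $t=pN$. Let $\cG_p$ be generated by all the $[\omega_i]$ with $i\le T$, by $\omega_{1:t-1}$, by the first $d-1$ coordinates of $\omega_t$, and by $V_1,\dots,V_{p-1}$.

The variable $\zeta_p$ is the last coordinate of $\omega_t$ plus a $\cG_p$-measurable term. Given $\cG_p$, that coordinate has a density $\pi$ which depends only on $[\omega_t]$ and the other coordinates of $\omega_t$. Adding to $\zeta_p$ an independent uniform element of $\{0,1/\Lambda,\dots,(A^\sigma-1)/\Lambda\}$ would make $\lfloor\Lambda\zeta_p\rfloor\bmod A^\sigma$ exactly uniform. A conditional maximal coupling therefore gives a variable $V_p$, uniform given $\cG_p$, with
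\begin{equation}\label{eq:digit}
\Pr\big(V_p\ne\lfloor\Lambda\zeta_p\rfloor\bmod A^\sigma\big)\le
\chi(\Lambda):=E\sup_{|a|\le A^\sigma/\Lambda}\|\pi-\pi(\cdot-a)\|_{L^1}.
\end{equation}
The number $\chi(\Lambda)$ does not depend on $p$ or $T$. It tends to zero as $\Lambda\to\infty$, by continuity of translation in $L^1$ and dominated convergence.

By construction, the $V_p$ are i.i.d.\ uniform and jointly independent of the rounded innovations. Write each in base $A$, and put $G=\Z_A^{T/N}$. We obtain $V\in G^\sigma$, uniform and independent of $\mu\in G$, with $\ln|G|\le T\delta'$.

\emph{Step 3: the noise.} Apply Lemma \ref{lem:share} to $(U,\mu,V)$. Concatenate the frames $U_b$ into a two-sided sequence $\hat\omega$, and set
\[
u_k=\hat\omega_k+\psi(\hat\omega_{k-1},\dots,\hat\omega_{k-m_0}).
\]
Any $(\sigma-2)T$ consecutive terms of $\hat\omega$ meet at most $\sigma-1$ frames and are i.i.d. Thus $u$ is an $L$-match. It is $(2T+m_0)$-dependent, and $2T+m_0\le cL$ for large $L$ by \eqref{eq:sigma}.

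To bound $\kappa_L$, let a cut after time $s$ split a frame as $U_b=(U',U'')$, with $U''$ possibly empty. Let $U^-$ and $U^+$ collect the earlier and the later frames. The mutual information across the cut is at most the relative entropy of the law of $(U^-,U',U'',U^+)$ with respect to the product of its four marginals. Now $U'$ is independent of $U''$, and $U^-$ is independent of $U^+$. So this relative entropy equals $I(U_b;U^-,U^+)$, which is at most $(\sigma+1)T\delta'$ by \eqref{eq:share}.

Given $\hat\omega_{-\infty:s}$, the map from $\hat\omega_{s+1:s+L}$ to $u_{s+1:s+L}$ preserves volume. Hence
\begin{align*}
I(u_{1:s};u_{s+1:s+L})
&\le h(u^\circ_{1:L})-h(\hat\omega_{s+1:s+L}\mid\hat\omega_{-\infty:s})\\
&\le h(u^\circ_{1:L})-Lh_0+(\sigma+1)T\delta'.
\end{align*}
By Lemma \ref{lem:D} and \eqref{eq:sigma}, $\kappa_L\le\delta L$ for large $L$.

\emph{Step 4: the filter.} Let $Y_{b,p}$ be the actual trajectory in block $p$ of frame $b$, and let $\tilde Y_{b,p}$ be computed from $U_b$ as in Step 2. Their driving noises agree after the first $m_0$ times of the frame. By contraction,
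\begin{equation}\label{eq:close}
\|Y_{b,p}-\tilde Y_{b,p}\|_2\le C\rho^p,\qquad W_2(\tilde Y_{b,p},y^\circ_{1:N})\le C\rho^p,
\end{equation}
where $W_2$ is the quadratic Wasserstein distance between laws. Since the $\cL_i$ are Lipschitz, \eqref{eq:bank} and the definition of $\mu_{b,p}$ give
\begin{equation}\label{eq:ideal}
\|\cL_{\mu_{b,p}}(Y_{b,p})\|_2\le\sqrt{D(\delta)}+\eps+C(\eta+\rho^p).
\end{equation}
Fix $\eta$ with $C\eta<\eps$.

The observer estimates $V_{b,p}$ by $\lfloor\Lambda\zeta\rfloor\bmod A^\sigma$, where $\zeta$ is the last measurement coordinate in $Y_{b,p}$. The nominal measurement has a density, so it gives no mass to $\Lambda^{-1}\Z$. By \eqref{eq:digit} and \eqref{eq:close}, the estimate is wrong with probability at most $\chi(\Lambda)+o(1)$ as $p\to\infty$, uniformly in $b$ and $T$.

After the first $\sigma$ frames, the observer uses \eqref{eq:share} to compute an estimate $\hat\mu_{b,p}$ from the preceding $\sigma$ frames. It then runs $\varphi^{\hat\mu_{b,p}}$ on block $(b,p)$. This procedure is causal, and
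\[
\Pr(\hat\mu_{b,p}\ne\mu_{b,p})\le\sigma\chi(\Lambda)+o(1).
\]
On this event the root loss is at most $C(1+|Y_{b,p}|)$. By \eqref{eq:close} and the square integrability of $y^\circ_{1:N}$, we can fix $\Lambda$, and then $p_0$, so that the event adds at most $\eps$ to \eqref{eq:ideal} for $p\ge p_0$. Enlarging $p_0$, the root-mean-square error is at most $\sqrt{D(\delta)}+3\eps$ on every block with $p\ge p_0$.

The remaining blocks have bounded mean loss and occupy a fraction at most $p_0N/T$ of the time. As $p_0$ does not depend on $L$, this fraction tends to zero. The optimal filter does at least as well as this observer, so $\cE(u)\le(\sqrt{D(\delta)}+4\eps)^2$ for large $L$. With Section \ref{pf:lower}, this proves all three versions of the theorem.\qed

\subsection{Proof of Corollary \ref{cor:lin}}\label{pf:lin}
By Theorem \ref{thm:exact} it suffices to bound $D(\delta)$. The spectral density of the Kalman error is rational and integrable, so $\lambda<\infty$. The stacked vector $\xi=\xi_{1:N}$ satisfies $\Cov(\xi)\preceq\lambda\,\mathrm{Id}$.

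Let $\nu=\nu_{1:N}$ be the normalized innovations of $z^\circ$. Write $\xi=A\nu+\xi'$, with $\xi'$ Gaussian and independent of $z^\circ_{-\infty:N}$. Since $\xi_t$ is independent of $z^\circ_{-\infty:t}$, the matrix $A$ is strictly block upper triangular.

Suppose that each $\theta_t$ is a function of $z^\circ_{-\infty:t}$. Then $(A^T\theta)_t$ is a function of $z^\circ_{-\infty:t-1}$. Integrating first over $\xi'$ and then over $\nu_N,\dots,\nu_1$ gives
\[
E\exp\big(\theta^T\xi-\tfrac12\theta^T\Cov(\xi)\theta\big)=1.
\]
For a filter $\varphi$, take $\theta_t=(\varphi_t-E[x_t^\circ\mid z^\circ_{-\infty:t}])/\lambda$. Then $x^\circ_{1:N}-\varphi=\xi-\lambda\theta$, so
\[
E\exp\frac{|\xi|^2-|x^\circ_{1:N}-\varphi|^2}{2\lambda}\le1.
\]
Sum over a bank of at most $e^{N\delta}$ filters and apply Jensen's inequality. This gives
\[
ND(0)-E\min_\varphi|x^\circ_{1:N}-\varphi|^2\le2\lambda N\delta,
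\]
which is the left inequality.

For the right inequality, form a bank by adding the words of a rate-$\delta$ source code for $\xi$ to the filter $E[x_t^\circ\mid z^\circ_{1:t}]$. The difference between this filter and the steady-state filter tends to zero in $L^2$. So $D(\delta)$ is at most the distortion-rate function of the stationary Gaussian process $(\xi_t)$.

Let $\lambda_i$ be the eigenvalues of its spectral density, and let $\langle\cdot\rangle$ denote the sum over $i$ averaged over frequency. By reverse water-filling \cite{Berger}, that distortion-rate function equals
\[
D(0)-\langle(\lambda_i-\tau)^+\rangle,\qquad\text{where }\delta=\tfrac12\langle\ln^+(\lambda_i/\tau)\rangle.
\]
Since $(\lambda_i-\tau)^+\ge\tau\ln^+(\lambda_i/\tau)$, we get $D(\delta)\le D(0)-2\tau\delta$. Finally, $\tau\uparrow\lambda$ as $\delta\downarrow0$.\qed

\end{document}
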